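# An order barrier for long-time predictions with finite element approximations of the Koopman operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zuazua showed that the Galerkin projection of the Koopman operator on continuous finite elements of degree $k$ and mesh size $h$ predicts the flow of a smooth vector field with error $O(h^k)$ on bounded time intervals. We determine what remains of this estimate uniformly in time, for smooth contracting scalar equations on a uniform mesh. For these equations, direct interpolation of the vector field gives an error $O(h^{k+1})$ at all times.

We prove that the uniform error is $O(h^{4/3})$ for $k=1$ and $O(h^{7/5})$ for $k=2$. For $k\ge3$, if the equilibrium is an endpoint and the mesh is fine enough, the projection has an unstable eigenvalue. The equation $\dot x=e^{-x}-1$ attains both exponents, and for $k\geq 3$ its predictions lose all accuracy at a time asymptotic to $4\lceil k/2\rceil\log(1/h)$. Thus no degree guarantees a uniform order above $7/5$, even with unlimited noiseless data.

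**Contents.** 1 Introduction · 2 Koopman operators and finite elements · 3 The adjoint equation · 4 Instability in degree at least three · 5 Uniform estimates in degrees one and two · 6 Comparison with direct interpolation · 7 Conclusion · A Energy estimates

## 1 Introduction

### 1.1 Linear models of nonlinear dynamics

A model identified from data is usually built in order to make predictions. For a differential equation $\dot x=f(x)$, one can approximate $f$ and integrate the resulting nonlinear equation. One can also approximate the Koopman operator $f\cdot\nabla$ by a matrix, whose exponential then describes all trajectories at all times. Generator Extended Dynamic Mode Decomposition (gEDMD, [9]) computes such a matrix from samples, and converges to a Galerkin projection as their number grows.

Zhang and Zuazua [17] analyzed this method for finite elements. They bound the error on the flow by $Ch^k$ ([17, Proposition 3.2], proved on a bounded time interval), and identify sampling and dimension as the practical obstacles. We ask how far that bound can be extended in time when sampling plays no role.

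### 1.2 Contracting systems and interpolation

A uniform estimate requires some stability, and we take the most favourable case. We call $f\in C^\infty([0,1])$ *contracting* if

$$f'\le-\mu_0<0\ \text{ on }[0,1],\qquad f(x_*)=0\ \text{ for some }x_*\in[0,1].$$

The interval is then invariant under the flow $\Phi^t$, as required in [17]. If $\tilde f$ is the continuous piecewise Lagrange interpolant of $f$ of degree $k$, with flow $\tilde\Phi^t$, Gronwall's lemma gives

$$\sup_{t\ge0}\|\tilde\Phi^t-\Phi^t\|_\infty\le\mu_0^{-1}\|\tilde f-f\|_\infty\le Ch^{k+1}.\tag{1}$$

We will see that the Galerkin projection on the same space behaves very differently.

## 2 Koopman operators and finite elements

### 2.1 Definitions

Throughout, $f$ is contracting, and time is rescaled so that $f'(x_*)=-1$. The equation $f\psi'=-\psi$ has a smooth increasing solution with $\psi'>0$, and $\Phi^t=\psi^{-1}(e^{-t}\psi)$. Hence $\Phi^t-x_*$ and all its derivatives in $(t,x)$ are $O(e^{-t})$.

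Let $h=1/M$, $x_j=jh$ and $I_j=[x_j,x_{j+1}]$. Let $V_h$ be the space of continuous functions that are polynomials of degree at most $k$ on each $I_j$, and $\Pi$ the $L^2$ projection on $V_h$. As in [17], the Galerkin projection and the prediction of the flow are

$$\mathcal K_hv=\Pi(fv'),\qquad u_h(t)=e^{t\mathcal K_h}g,\qquad g(x)=x.$$

We study $E_h=\sup_{t\ge0}\|u_h(t)-\Phi^t\|_{L^2}$.

### 2.2 Earlier work and main results

- **Error bounds for gEDMD.** The sampling estimates of [17] were extended and refined in [11, 13]. The prediction bounds of [13] concern a fixed dictionary, and become uniform in time under a stability assumption on its Galerkin matrix. Convergence of predictions on bounded intervals is proved in [3], which also builds unstable approximations from a sampling density with a cusp. Our instability occurs for the Lebesgue measure and standard elements.

- **Parasitic waves.** Non-dissipative schemes carry spurious waves with a wrong group velocity [16], and Galerkin methods for transport can lose one order [6]. For constant coefficients, the dispersion relation of high-order elements is analyzed in [1], and its gaps are described in [10]. Numerical rays trapped by heterogeneous media and grids are studied in [12].

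- **Long-time errors.** Öffner and Ranocha [14] prove time-uniform bounds for discontinuous Galerkin methods under a sign condition that makes the $L^2$ energy dissipative. When it fails, they observe unbounded errors for central fluxes. A contracting field has the unfavourable sign, since its Koopman semigroup grows like $e^{t/2}$ on $L^2$.

To our knowledge, neither the exponents below nor the change of behaviour at degree three have been established before. The following statements hold for $h$ small enough.

In Section 3 we show that, if $x_*=0$ and an explicit non-degeneracy condition holds, then $E_h\ge ch^{4/3}$ for $k=1$ and $E_h\ge ch^{7/5}$ for $k=2$. The cause is a parasitic wave that travels to the equilibrium and is amplified by the factor $h^{-(k+1)/(2k+1)}$.

In Section 4 we show that, if $x_*=0$ and $k\ge3$, then $\mathcal K_h$ has eigenvalues with real part arbitrarily close to $1/2$. If also $f^{(k+1)}(1)\ne0$, the prediction grows exponentially. The cause is a family of waves trapped by a gap in the dispersion relation.

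In Section 5 we prove the upper bounds $h^{4/3}$ and $h^{7/5}$, in the maximum norm, for every contracting field and every position of $x_*$. Section 6 compares these results with (1).

### 2.3 Notations

We set $\kappa=2k+1$, $p=2\lceil k/2\rceil$ and $f_j=f(x_j)$. The $L^2$ norm is $\|\cdot\|$, and $\mathbb P_n$ denotes the polynomials of degree at most $n$. Constants may depend on $f$ and $k$, but not on $h$ or $t$. We always assume $h$ small enough.

On a cell, $s\in[0,1]$ is the local coordinate, and $L_n$ is the Legendre polynomial equal to $1$ at the right end. The polynomial $R=(L_k+L_{k+1})/2$ satisfies $R(0)=0$ and $R(1)=1$. A continuous function that lies in $\mathbb P_{k+1}$ and is orthogonal to $\mathbb P_{k-1}$ on every cell has the form

$$\rho=\rho_{j+1}R(s)+\rho_jR(1-s)\quad\text{on }I_j.\tag{2}$$

## 3 The adjoint equation

In Sections 3 and 4 we assume $x_*=0$. Rescaling by $h$ near the origin leads to the *model problem*: $f(x)=-x$, with the unit mesh on $[0,\infty)$.

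### 3.1 Adjoint solutions

**Definition 3.1.** Let $z\in\mathbb C$. An *adjoint solution* is a $C^1$ function $W$, piecewise in $\mathbb P_{k+1}$, such that $\varrho:=zW+fW'$ is orthogonal to $\mathbb P_{k-1}$ on every cell. We write $w=W'$, $W_j=W(x_j)$ and $\varrho_j=\varrho(x_j)$.

For Lipschitz $v$, integration by parts gives

$$\int_a^b(zv-fv')\,w=\big[zvW\big]_a^b-\int_a^b v'\varrho.\tag{3}$$

The last integral vanishes if $v\in V_h$ and $a,b$ are nodes. Let $S=\{0\le\operatorname{Re}z\le1\}$.

**Lemma 3.1.** *In the model problem with $z\in S$, the values of $(W,W')$ at either end of a cell may be prescribed freely, and they determine an adjoint solution on that cell.*

*Proof.* The linear system is square, so uniqueness suffices. Suppose that $W=w=0$ at the right end of the cell $[a,b]$. Put $\chi=(x-a)/(b-x)$ and take $v=\chi\bar w\in\mathbb P_k$ in (3). The right side vanishes. Taking real parts and integrating by parts,

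$$\int_a^b\chi|w|^2\Big(\operatorname{Re}z-\frac12+\frac{x\chi'}{2\chi}\Big)=0 .$$

Since $x\chi'/\chi=x/(x-a)+x/(b-x)>1$, the bracket is positive, so $w=0$. For data vanishing at $a$, replace $\chi$ by $1/\chi$. The bracket is then negative. □

**Lemma 3.2.** *For $f$, or for the model problem, there is $C_0$ with the following property. Let $Z\ge1+|z|$ and $j\ge C_0Z$. Then $(W_j,\varrho_j)$ may be prescribed freely and determines an adjoint solution on $I_j$. With $\mathcal N_j=Z|W_j|+|\varrho_j|$, one has on $I_j$*

$$x_j|w|\le C\mathcal N_j,\qquad \varrho=\alpha_jL_k+\beta_jL_{k+1}+O(j^{-2}\mathcal N_j),\qquad|\beta_j|\le CZj^{-1}\mathcal N_j,\tag{4}$$

*where $\alpha_j,\beta_j$ are Legendre coefficients of $\varrho$. Moreover, with $\theta_j=h\,(z+(k+1)f'(x_j))/(\kappa f_j)$,*

$$\begin{aligned}ZW_{j+1}&=(1-hz/f_j)\,ZW_j+O(Z^2j^{-2}\mathcal N_j),\\ \varrho_{j+1}&=(-1)^k(1+\theta_j)\,\varrho_j+O(Z^2j^{-2}\mathcal N_j).\end{aligned}\tag{5}$$

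*Proof.* Let $\mathcal N=\sup_{I_j}Z|W|+\sup_{I_j}|\varrho|$. Since $w=(\varrho-zW)/f$ and $|f|\asymp jh$, we have $|w|\le C\mathcal N/(jh)$ and $W=W_j+O(\mathcal N/j)$. Hence

$$w=\frac{\varrho-zW_j}{f_j}+O\Big(\frac{Z\mathcal N}{j^2h}\Big).$$

Integrating over $I_j$ gives the first line of (5), with $\mathcal N$ in place of $\mathcal N_j$. The same formula shows that the $L_k$ coefficient of $w$ is $a=\alpha_j/f_j+O(Z\mathcal N/(j^2h))$.

Replacing $f$ by its tangent at $x_j$ changes $\varrho$ by $O(h^2\sup|w|)=O(\mathcal N/j^2)$; in the model it changes nothing. The result lies in $\mathbb P_{k+1}$, and its $L_{k+1}$ coefficient is $ha\,(z+(k+1)f'(x_j))/(2\kappa)$. This gives (4), with $\beta_j=\theta_j\alpha_j/2+O(Z^2j^{-2}\mathcal N)$. Evaluating $\varrho$ at both ends gives the second line of (5).

Finally, these estimates give $\mathcal N\le\mathcal N_j+CZ\mathcal N/j$. So $\mathcal N\le2\mathcal N_j$ for $C_0$ large, which also proves unique solvability. □

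### 3.2 Asymptotic behaviour

Fix a compact subset of $S$. From now on, $W$ is the adjoint solution with $W(0)=0$ and $W'(0)=1/h$. It exists and is unique for small $h$: on any fixed number of cells the rescaled problem converges to the model, and Lemma 3.2 covers the other cells.

Define

$$A(x)=\exp\Big(z\int_x^1\frac{dy}{f}\Big),\qquad B(x)=\Big(\frac{f(x)}{f(1)}\Big)^{\frac{k+1}\kappa}\exp\Big(-\frac z\kappa\int_x^1\frac{dy}f\Big),\qquad\gamma=\frac{k+1-\operatorname{Re}z}{\kappa}.$$

Then $|A|\asymp x^{\operatorname{Re}z}$, $|B|\asymp x^\gamma$ and $|\gamma-\operatorname{Re}z|\le2/3$. For $1\le j\le M$, set

$$F_j=\frac{A(h)}{A(x_j)}W_j,\qquad G_j=(-1)^{kj}\frac{B(h)}{B(x_j)}\varrho_j .$$

In the model these quantities are $j^{-z}W_j$ and $(-1)^{kj}j^{-(k+1-z)/\kappa}\varrho_j$.

**Proposition 3.1.** *The pair $(F_j,G_j)$ is uniformly bounded. As $h\to0$ and $j\to\infty$, it converges locally uniformly on $S$ to a limit $(F(z),G(z))\ne(0,0)$, which is the limit for the model problem. Moreover $G(0)\neq0$.*

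*Proof.* We follow the usual proof of Levinson's theorem for difference equations [2]. The ratios $A(x_{j+1})/A(x_j)$ and $B(x_{j+1})/B(x_j)$ equal $1-hz/f_j$ and $1+\theta_j$, up to $O(j^{-2})$. By (5), the matrix taking $(F_j,G_j)$ to $(F_{j+1},G_{j+1})$ is therefore $I+O(j^{-2+2/3})$, uniformly in $h$.

These errors are summable, and for fixed $j$ the pair converges to that of the model. This proves boundedness and convergence. Together with Lemma 3.1, it shows that in the model the map from $(W(0),W'(0))$ to the limit is injective. For $z=0$ the constant solution has limit $(1,0)$, so ours has $G(0)\ne0$. □

**Lemma 3.3.** *Let $0\le\operatorname{Re}z\le1/2$. Uniformly for bounded $z$ and for $\varphi$ bounded in $C^{k+2}$,*

$$B(h)\int_0^1\varphi\varrho=(-1)^{kM}c_k\,h^p\big(G(z)\Lambda(z,\varphi)+o(1)\big),$$

*where $c_k=\int_0^1s^kL_k\,ds/k!>0$ and*

$$\Lambda(z,\varphi)=\tfrac12\varphi^{(k)}(1)\quad(k\text{ odd}),\qquad\Lambda(z,\varphi)=\int_0^1\varphi^{(k)}B\quad(k\text{ even}).$$

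*Proof.* Here $\operatorname{Re}z\le1/2\le\gamma\le2/3$, so $\mathcal N_j\le Cj^\gamma$. Let $m_j$ be the midpoint of $I_j$. By (4), $\varrho-\alpha_jL_k$ is $O(j^{\gamma-1})$, and it is orthogonal to $\mathbb P_k$. Taylor expansion at $m_j$ gives

$$\int_{I_j}\varphi\varrho=c_kh^{k+1}\big(\alpha_j\varphi^{(k)}(m_j)+O(j^{\gamma-2})\big).$$

The remainders, and the finitely many cells not covered by Lemma 3.2, contribute $O(h^{k+1})$. This is negligible because $|B(h)|\asymp h^\gamma$.

For even $k$ we have $\alpha_j=\varrho_j+O(j^{\gamma-1})$ and $B(h)\varrho_j=G_jB(x_j)$. The result follows by convergence of Riemann sums.

For odd $k$ we have $\alpha_j=(\varrho_{j+1}-\varrho_j)/2+O(j^{\gamma-2})$. Summation by parts gives

$$\sum_j\alpha_j\varphi^{(k)}(m_j)=\tfrac12\varrho_M\varphi^{(k)}(1)-\tfrac h2\sum_j\varrho_j\varphi^{(k+1)}(x_j)+O(1).$$

Since $\varrho_j+\varrho_{j+1}=O(j^{\gamma-1})$, grouping terms in pairs shows that the last sum is $O(M^\gamma)$. Finally $B(h)\varrho_M=(-1)^MG_M$. □

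### 3.3 Lower bounds

**Proposition 3.2.** *Let $x_*=0$ and $\varphi=x/f$.*

1. *If $k=1$ and $\varphi'(1)\ne0$, then $\limsup_{t\to\infty}\|u_h(t)-\Phi^t\|\ge ch^{4/3}$.*
2. *If $k=2$ and $\int_0^1\varphi''|f|^{3/5}\neq0$, then $\limsup_{t\to\infty}\|u_h(t)-\Phi^t\|\ge ch^{7/5}$.*

*Proof.* Take $z=0$, so that $\varrho=fw$. By (3), the left kernel of $\mathcal K_h$ consists of the derivatives of adjoint solutions. It is therefore spanned by $w$. Thus $\int u_h(t)w$ is constant in time, and the kernel of $\mathcal K_h$ consists of the constants.

We may assume that $u_h$ is bounded. Its time averages then converge to an element of the kernel, that is, to a constant $\bar u$. Hence

$$\bar u\,W(1)=\int gw=\int\varphi\varrho .$$

We have $|W(1)|=|F_M|\le C$. Lemma 3.3 and $G(0)\neq0$ give $|\int\varphi\varrho|\ge ch^{p-(k+1)/\kappa}$. This exponent is $4/3$ for $k=1$ and $7/5$ for $k=2$. Since $\Phi^t\to0$, the upper limit of the error is at least $|\bar u|$. □

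## 4 Instability in degree at least three

### 4.1 A spectral gap

Let $\mathsf V\subset L^2(\mathbb R)$ be the finite element space on the unit mesh. Let $\mathsf D$ be the Galerkin projection of $-i\partial_x$ on it, a bounded self-adjoint operator. The gaps in its spectrum are known [10]. We include a short proof of what we need.

**Lemma 4.1.** *If $k\ge3$, there are $0<\omega_0<\omega_1$ such that $\omega_1$ is in the spectrum of $\mathsf D$ and $\omega_0$ is not.*

*Proof.* For $z\neq0$, set $u=\sum_{n\ge1}z^{-n}R^{(n)}$ and $U=R+u$ on $[0,1]$. Then $U'=zu$. Since $R\perp u'$,

$$|U(1)|^2-|U(0)|^2=2\operatorname{Re}\int U'(\bar u+R)=2\operatorname{Re}z\,\|u\|^2+1.\tag{6}$$

So the real monic polynomial $z^{k+1}U(1)$, which does not vanish at $0$, has its $k+1$ roots in $\operatorname{Re}z<0$. For $z=i\omega$, the argument of $U(1)$ therefore increases from $-(k+1)\pi/2$ to $0$ as $\omega$ runs over $(0,\infty)$. Since $k\ge3$, it equals $-3\pi/2$ at some $\omega_0$, and $-\pi$ at some $\omega_1>\omega_0$.

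By the Bloch decomposition, $\omega\neq0$ is in the spectrum if and only if there is a nonzero finite element function $v$, with $v(x+1)=e^{i\xi}v(x)$ for some real $\xi$, such that $i\omega v-v'$ is orthogonal to the compactly supported elements of $\mathsf V$. This orthogonality means that $i\omega v-v'=\rho'$, with $\rho$ of the form (2) and $\rho_j=\rho_0e^{ij\xi}$.

On the $j$-th cell, this equation is equivalent to $v+\rho=\rho_{j+1}U(s)+\rho_j\overline{U(1-s)}$. Continuity at the nodes reads

$$\operatorname{Im}U(1)=\operatorname{Im}\big(e^{i\xi}U(0)\big).$$

This has a solution $\xi$ at $\omega_1$, where $U(1)$ is real. It has none at $\omega_0$, where $|\operatorname{Im}U(1)|=|U(1)|>|U(0)|$ by (6). □

### 4.2 Trapped waves

Let $\mathsf K_n$ be the Galerkin operator of the model problem on $[0,n]$.

**Lemma 4.2.** *Let $k\ge3$. For every large integer $J$, the operator $\mathsf K_n$ with $n=J^3$ has an eigenvalue $z_J$ such that $|\operatorname{Im}z_J|\asymp J$ and $|\operatorname{Re}z_J-1/2|\le e^{-cJ}$.*

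*Proof.* **Step 1.** Let $\mathsf V^0$ be the space of finite element functions on $[0,2J]$ that vanish at $2J$. It has dimension $2kJ$. The form

$$\mathfrak s(u,v)=-i\int(xu'+u/2)\,\bar v$$

is Hermitian on $\mathsf V^0$, and defines a self-adjoint operator $\mathsf S$.

Fix a small $\theta>0$, and a compactly supported unit vector $\phi\in\mathsf V$ with $\|(\mathsf D-\omega_1)\phi\|\le\theta$. Translate $\phi$ by the integer nearest to $J\omega_0/\omega_1$. For large $J$, it is supported in $[1,J-1]$ and $\|(\mathsf S-J\omega_0)\phi\|\le C\theta J$. By the spectral theorem, $\mathsf S$ has an eigenvalue $\lambda$ and a unit eigenvector $\psi$ such that

$$|\lambda-J\omega_0|\le2C\theta J,\qquad|\langle\psi,\phi\rangle|^2\ge\frac3{8kJ}.$$

**Step 2.** Suppose $u\in\mathsf V$ is supported in $|x-J|\le\theta J$. Then $\mathfrak s(u,v)=J\langle\mathsf Du,v\rangle+O(\theta J)\|u\|\|v\|$. As $\omega_0$ is outside the spectrum, for small $\theta$ there is a unit vector $v\in\mathsf V$ with

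$$|\mathfrak s(u,v)-\lambda\langle u,v\rangle|\ge cJ\|u\|.$$

Let $m_r=\int_{J-r}^{J+r}|\psi|^2$, for integers $2\le r\le\theta J-1$. Take for $u$ the function obtained from $\psi$ by setting its Lagrange nodal values outside $[J-r,J+r]$ to zero. The part of $v$ carried by the nodes of $(J-r,J+r)$ contributes nothing to the left side, by the eigenvalue equation. The remaining part meets $u$ only on the four cells adjacent to $J\pm r$.

This gives $m_r\le C(m_r-m_{r-1})$, and by iteration $m_2\le e^{-cJ}$.

**Step 3.** Let $q$ be obtained from $\psi$ by setting its nodal values at $x\ge J$ to zero, and let $\zeta=1/2-i\lambda$. We have

$$\langle(\zeta-\mathsf K_n)q,v\rangle=i\big(\mathfrak s(q,v)-\lambda\langle q,v\rangle\big).$$

Splitting $v$ as before gives $\|(\zeta-\mathsf K_n)q\|\le CJm_2^{1/2}$, while $\|q\|\ge|\langle\psi,\phi\rangle|\ge cJ^{-1/2}$.

We conclude by an argument of Davies and Simon [4]. Let $\Delta$ be the distance from $\zeta$ to the spectrum of $\mathsf K_n$; we may assume $\Delta>0$. Since $\operatorname{Re}\langle(\zeta-\mathsf K_n)v,v\rangle=n|v(n)|^2/2\ge0$, the resolvent $\mathcal R=(\zeta-\mathsf K_n)^{-1}$ satisfies $\mathcal R+\mathcal R^*\ge0$. In a Schur basis, $\mathcal R$ is triangular with diagonal entries bounded by $1/\Delta$. Positivity bounds its other entries by $2/\Delta$.

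Hence $\|\mathcal R\|\le2(kn+1)/\Delta$. Testing on $q$ gives $\Delta\le e^{-c'J}$. □

We now pass to the half-line, so as to obtain frequencies independent of $h$. This step is in the spirit of the passage from quasimodes to resonances [15].

**Lemma 4.3.** *Let $k\ge3$ and $0<\delta<1/2$. Then $F\not\equiv0$, and $F$ has zeros of arbitrarily large modulus in the strip $1/2-\delta<\operatorname{Re}z<1/2$.*

*Proof.* We work in the model problem, with $J$ large and $n=J^3$. Let $z_0=1/2+i\operatorname{Im}z_J$ and $D=\{|z-z_0|<\delta\}$.

**Step 1.** Taking $v=\bar w$ in (3) gives

$$|zW_n|^2-|\varrho_n|^2=n(2\operatorname{Re}z-1)\int_0^n|w|^2 .$$

By Cramer's rule on each cell, $\Theta=zW_n/\varrho_n$ is a rational function of $z$ of degree at most $kn+1$. The identity shows that it is a Blaschke product of the half-plane $\operatorname{Re}z<1/2$.

Consider a left eigenvector for $z_J$, and its primitive vanishing at $0$. Formula (3) with $v=1$ shows that this primitive vanishes at $n$. The other test functions then show that it is an adjoint solution. By Lemma 3.1, at $z=z_J$ we thus have $W_n=0$ and $\varrho_n\neq0$.

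So $\Theta(z_J)=0$ and $\operatorname{Re}z_J<1/2$. On the boundary line, the phase derivatives of the Blaschke factors have the same sign. Therefore

$$|\Theta'(z_0)|\ge\frac{2}{1/2-\operatorname{Re}z_J}\ge e^{cJ}.\tag{7}$$

**Step 2.** Apply (5) on $D$ with $Z=|z_0|+2=O(J)$, in the variables

$$(n/j)^zZW_j,\qquad(-1)^{k(j-n)}(n/j)^{(k+1-z)/\kappa}\varrho_j,\qquad j\ge n.$$

The transfer matrices are $I+O(Z^2j^{-2}(j/n)^{2/3})$, so their product is $I+O(1/J)$. Consequently, on $D$, the function $F$ is a nonvanishing multiple of $zW_n-\varepsilon\varrho_n$, where $\varepsilon$ is holomorphic and $|\varepsilon|\le1/2$. In particular $F(z_0)\ne0$.

**Step 3.** Suppose $F$ has no zero in the left half $D^-$ of $D$. Set

$$\varepsilon^*(z)=\overline{\varepsilon(1-\bar z)},\qquad\Psi=\frac{\Theta-\varepsilon}{1-\varepsilon^*\Theta}.$$

In $D^-$, the function $\Psi$ has no zero and $|\Psi|\le3$. On the diameter, $|\Psi|=1$ and $|\arg\Psi-\arg\Theta|\le\pi/3$. The increment of $\arg\Psi$ along any part of the diameter is thus $O(n)$.

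Let $\varpi$ be the harmonic measure of the circular arc in $D^-$. The function $H=\varpi\log3-\log|\Psi|$ is harmonic, nonnegative, and zero on the diameter. By the boundary Harnack inequality, its inward normal derivatives at all points of the middle half of the diameter are comparable. By the Cauchy–Riemann equations, their integral over that segment is $O(n)$.

Hence $|\Psi'(z_0)|\le Cn/\delta$. Since $\Theta=(\Psi+\varepsilon)/(1+\varepsilon^*\Psi)$ and $|\varepsilon'(z_0)|\le1/\delta$, we get $|\Theta'(z_0)|\le CJ^3/\delta$. This contradicts (7) for large $J$. □

### 4.3 Blow-up of the predictions

**Proposition 4.1.** *Let $k\ge3$, $x_*=0$ and $0<\delta<1/2$. For $h$ small enough, $\mathcal K_h$ has an eigenvalue with real part larger than $1/2-\delta$. If moreover $f^{(k+1)}(1)\ne0$, there is $c_\delta>0$ such that, for $h$ small enough,*

$$\|u_h(t)\|\ge c_\delta\,h^pe^{(1/2-\delta)t}\qquad\text{for all }t\ge0.\tag{8}$$

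*Proof.* Let $z_*$ be a zero given by Lemma 4.3. Then $G(z_*)\ne0$. By Proposition 3.1 and Hurwitz's theorem, there are $z_h\to z_*$ for which $F_M=0$, that is, $W(1)=0$. By (3), $w$ is a left eigenvector of $\mathcal K_h$ with eigenvalue $z_h$. This proves the first claim, and gives

$$\int u_h(t)\,w=e^{tz_h}\int gw .$$

The function $\hat u=\int_0^\infty e^{-zt}\Phi^t\,dt$ is smooth in $x$ and solves $z\hat u-f\hat u'=g$. By (3) with $z=z_h$, we have $\int gw=-\int\hat u'\varrho$.

We claim that $\Lambda(z,\hat u')\neq0$ when $|z|$ is large and $0\le\operatorname{Re}z\le1/2$. Integration by parts in $t$ gives

$$\hat u^{(k+1)}=z^{-2}f^{(k+1)}+O(|z|^{-3})\quad\text{in }C^2,$$

which settles the case of odd $k$. For even $k$, use $zB=\kappa fB'-(k+1)f'B$ to integrate by parts twice in $x$. This yields

$$\Lambda(z,\hat u')=\kappa f(1)f^{(k+1)}(1)z^{-3}+O(|z|^{-4}),$$

and the claim follows.

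Choose $z_*$ large accordingly, and let $\gamma$ be the exponent associated with $z_h$. Lemma 3.3 gives $|\int gw|\ge ch^{p-\gamma}$. Since $\gamma$ converges to a limit larger than $1/2$, (4) gives

$$\|w\|^2\le C\sum_{j=1}^Mh\,j^{2\gamma}(jh)^{-2}\le Ch^{-2\gamma}.$$

The Cauchy–Schwarz inequality now yields (8). □

Both exponents in (8) are optimal, as the energy method shows.

**Proposition 4.2.** *Let $k\geq1$, $x_*=0$ and $L=\max|f'|$. Then $\|u_h(t)-\Phi^t\|\le Ch^pe^{Lt/2}$.*

*Proof.* For smooth $\varphi$, define $P\varphi\in V_h$, cell by cell from the right, by requiring that $\eta=P\varphi-\varphi$ vanish at $1$ and be orthogonal to $\mathbb P_{k-1}$ on each cell. Expanding in Legendre polynomials,

$$\eta(x_{j+1})-(-1)^k\eta(x_j)=c\,h^{k+1}\varphi^{(k+1)}(x_j)+O(h^{k+2}),$$

with $c$ depending only on $k$. Summing, in pairs when $k$ is odd, gives $\|\eta\|_\infty\le Ch^p\|\varphi\|_{C^{k+2}}$. For $v\in V_h$, the inverse inequality gives

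$$\Big|\int f\eta'v\Big|=\Big|\int f'\eta v+\sum_j\int_{I_j}(f-f_j)\eta v'\Big|\le C\|\eta\|\|v\|.$$

So $P\Phi^t$ solves the Galerkin equation up to a residual $O(h^pe^{-t})$, and $Pg=g$. We conclude with $\langle\mathcal K_hv,v\rangle\le\frac L2\|v\|^2$. □

## 5 Uniform estimates in degrees one and two

In this section $k\in\{1,2\}$ and $x_*\in[0,1]$ is arbitrary. Let $\ell(x)=|x-x_*|+h$. For sequences we write $\|y\|^2=h\sum y_j^2$, with weights evaluated at $x_j$.

The inverses of uniformly well-conditioned band matrices have exponentially decaying entries [5]. Hence $\Pi$ is uniformly bounded in $L^\infty$, and in the norm $\|\ell^\alpha\cdot\|$ for each fixed $\alpha$. The same holds for the inverse of the matrix $\mathsf T$ below.

### 5.1 Stability

Let $\bar f$ be the piecewise linear interpolant of $f$. For $u\in V_h$, let $a_j$ be the jump of $u'$ at the interior node $x_j$, divided by $h$. Let $b_j$ be the value of $u''$ on $I_j$.

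The function $\Pi(\bar fu')-\bar fu'$ is orthogonal to $V_h$. It therefore equals $\bar\rho'$, where $\bar\rho$ has the form (2), with nodal values $h^2y_j$ and $y_0=y_M=0$. Continuity of $\Pi(\bar fu')$ gives

$$f_ja_j=(\mathsf Ty)_j,\qquad\mathsf T=\operatorname{tridiag}(2,8,2)\ \ (k=1),\qquad\mathsf T=\operatorname{tridiag}(-3,18,-3)\ \ (k=2).\tag{9}$$

Similarly $\mathcal K_hu=fu'+\rho'$, where $\rho$ has mean zero on each cell and

$$\rho'=\bar\rho'-(I-\Pi)\big((f-\bar f)u'\big).\tag{10}$$

Define the seminorms

$$X(u)=\|y\|+\|\ell b\|,\qquad N(u)=X(u)+\operatorname{osc}u,$$

where $\operatorname{osc}u=\max u-\min u$. The next lemma is proved in Appendix A.

**Lemma 5.1.** *There is a quadratic form $Q\asymp X^2$ such that, along solutions of $\dot u=\mathcal K_hu$,*

$$\tfrac12\dot Q\le-cQ+CQ^{1/2}\|\ell u'\|.\tag{11}$$

*If $k=1$ and $|\sigma|\le\mu_0/20$, there is also a quadratic form $Q_\sigma\asymp\|\ell^{-5/6-\sigma/3}y\|^2$ such that*

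$$\tfrac12\dot Q_\sigma\le\sigma Q_\sigma+CQ_\sigma^{1/2}\|u'\|.\tag{12}$$

**Proposition 5.1.** *There is $\lambda>0$ such that, for $u\in V_h$ and $t\ge0$,*

$$\|u'\|\le CN(u),\qquad N(e^{t\mathcal K_h}u)\le Ce^{-\lambda t}N(u),\qquad\|e^{t\mathcal K_h}u\|_\infty\le Ch^{-3/2}\|\ell u\|.$$

*Proof.* Split the interval at a node nearest to $x_*$. At all other nodes, $|f_j|\asymp\ell$. So on each side, $X$ controls $u''$ and the jumps of $u'$ with the weight $\ell$.

Apply the discrete Hardy inequality to the cell means of $u'$. It shows that, on each side, $u'$ is within $CX$ of a constant in $L^2$. Integrating bounds this constant by $CN$, which proves the first estimate.

Use this estimate where $|x-x_*|\le\epsilon$. Elsewhere, use Poincaré's inequality for $u'$ on intervals of length about $\epsilon^2$. For $h$ small in terms of $\epsilon$, we obtain

$$\|\ell u'\|\le C\epsilon X+C_\epsilon\operatorname{osc}u .$$

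For $u(t)=e^{t\mathcal K_h}u$, inequality (11) then gives

$$X(t)\le Ce^{-ct}X(0)+C\int_0^te^{-c(t-t')}\operatorname{osc}u(t')\,dt'.\tag{13}$$

By (10) and inverse inequalities, $\|\rho'\|_\infty\le Ch^{1/2}N$. Integration along characteristics gives

$$u(t)=u(0)\circ\Phi^t+\int_0^t\rho'(t')\circ\Phi^{t-t'}\,dt'.\tag{14}$$

Since $\Phi^t([0,1])$ has length $O(e^{-t})$, it follows that

$$\operatorname{osc}u(t)\le Ce^{-t/2}N(0)+Ch^{1/2}\int_0^tN.\tag{15}$$

We conclude as in the perturbation theory of transfer operators [8]. By (13), (15) and Gronwall's lemma, $N\le C_TN(0)$ on $[0,T]$. Insert this into (15), and then into (13). Taking $T$ large and then $h$ small gives $N(T)\le N(0)/2$. Iteration proves the second estimate.

Finally, (14) gives $\|u(t)\|_\infty\le\|u\|_\infty+Ch^{1/2}N(u)$, and inverse inequalities give the third estimate. □

### 5.2 Convergence

**Proposition 5.2.** *For every contracting $f$ and $h$ small enough,*

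$$\sup_{t\ge0}\|u_h(t)-\Phi^t\|_\infty\le Ch^{4/3}\quad(k=1),\qquad\sup_{t\ge0}\|u_h(t)-\Phi^t\|_\infty\le Ch^{7/5}\quad(k=2).$$

*Proof for $k=1$.* Consider the two solutions $u_h$ and $\dot u_h$, with initial data $g$ and $\Pi f$. Both data have uniformly bounded $a_j$, because $\Pi f-\bar f=O(h^2)$. So $N$ and $Q_\sigma$ are initially bounded.

Fix $0<\sigma_0<\min(\lambda,\mu_0/20)$. By (12) and Proposition 5.1, $Q_\sigma^{1/2}\le Ce^{\sigma t}$ for $\sigma=\pm\sigma_0$. Since $\ell\ge h$, both solutions satisfy

$$\|y/\ell\|+\|u'\|\le Ch^{-1/6}\chi(t),\qquad\chi(t)=\min_\pm\,(h^{1/3}e^t)^{\pm\sigma_0}+e^{-\lambda t}.$$

The function $\chi$ is bounded and integrable, uniformly in $h$. Let $\rho$ be associated with $u_h$, so that $\rho_t$ is associated with $\dot u_h$. By (10), inverse inequalities and the zero mean of $\rho$ on cells,

$$\|\rho/\ell\|_\infty+h\|\rho'/\ell\|_\infty+\|\rho_t/\ell\|_\infty\le Ch^{3/2}h^{-1/6}\chi(t).\tag{16}$$

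Set $m=f/(f^2+h^2)$ and $e=u_h-\Phi^t+m\rho$. Then

$$e_t-fe'=(1-fm)\rho'+m\rho_t-fm'\rho .$$

We have $|1-fm|\le Ch/\ell$ and $|m|+|fm'|\le C/\ell$. By (16), the right side and $m\rho$ are both $O(h^{4/3}\chi)$. Integrating along characteristics gives the result. □

*Proof for $k=2$.* We construct the parasitic wave explicitly.

**Step 1: the envelope.** On each side of $x_*$, let $Y^0$ solve

$$\mathcal LY^0:=Y^0_t+5f\,\partial_xY^0+3f'Y^0+\tfrac1{12}f\,\partial_x^3\Phi^t=0,$$

with $Y^0=0$ at $t=0$ and at the corresponding endpoint of $[0,1]$. Let $\tau(x)=\int^x dy/(5f)$, measured from that endpoint, so that $|f|\asymp e^{-5\tau}$. Then

$$|f|^{3/5}Y^0(t,\tau)=\int_0^\tau\Sigma(t-\tau+\tau',\tau')\,d\tau',\qquad\Sigma=-\tfrac1{12}|f|^{3/5}f\,\partial_x^3\Phi^t,$$

where $\Sigma$ is extended by zero to $t<0$.

The function $\Sigma$ vanishes at $t=0$. For $t>0$, it and its derivatives in $(t,\tau)$ are $O(e^{-t-8\tau})$. Hence the integral is $C^{1,1}$, and its derivatives of order at most two are $O(e^{-|t-\tau|})$. Thus

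$$|\partial_t^i\partial_x^lY^0|\le C|x-x_*|^{-3/5-l}e^{-|t-\tau|},\qquad i+l\le2.\tag{17}$$

Let $Y$ be $Y^0$ times a smooth cutoff at scale $h$, equal to $0$ for $|x-x_*|\le h$ and to $1$ for $|x-x_*|\ge2h$.

**Step 2: the residual.** Let $\tilde u(t)\in V_h$ have the same cell means as $\Phi^t$, and nodal values $\Phi^t(x_j)+h^2Y(t,x_j)$. Then $\tilde u(0)=g$, and $\eta=\tilde u-\Phi^t$ is $O(h^{7/5})$ by (17). Since $\eta$ vanishes at both endpoints, the residual $r=\tilde u_t-\mathcal K_h\tilde u$ satisfies

$$\langle r,v\rangle=\int(\eta_t+f'\eta)v+f\eta v',\qquad v\in V_h.$$

On a cell, write $v=v_0+v_1L_1+v_2L_2$, so that $hv'=2v_1+6v_2L_1$. Put

$$\mathcal M=e^{-t}+\sup\big(|Y|+|Y_t|+|Y'|+|Y_t'|+\ell|Y''|\big),$$

the supremum being over the cell. Below, smooth quantities are evaluated at the midpoint.

The function $\eta$ has mean zero, and $\eta=h^2YL_2+O(h^3\mathcal M)$. The same expansion holds for $\eta_t$, with $Y_t$ in place of $Y$. Evaluating at both ends of the cell shows that the $L_1$ coefficient $\eta_1$ of $\eta$ satisfies

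$$f\eta_1=h^3f\big(Y'/2+\partial_x^3\Phi^t/120\big)+O(h^4\mathcal M).$$

Using $L_1^2=\frac13+\frac23L_2$, the cell means of $f\eta$ and $f\eta L_1$ are respectively

$$O(h^4\mathcal M)\qquad\text{and}\qquad\tfrac13f\eta_1+\tfrac1{15}h^3f'Y+O(h^4\mathcal M).$$

The cell mean of $(\eta_t+f'\eta)v+f\eta v'$ is therefore

$$\tfrac15h^2v_2\,\mathcal LY+O\big(h^3\mathcal M\sup|v|\big).$$

Now $\mathcal LY=0$ for $|x-x_*|\ge2h$. By (17), we obtain $|\langle r,v\rangle|\le\int r^*|v|$, where

$$r^*=Ch^3\Big(\ell^{-8/5}e^{-|t+\frac15\log\ell|}+e^{-t}\Big).$$

**Step 3: conclusion.** Taking $v=\Pi(\ell^2r)$ gives $\|\ell r\|\le C\|\ell r^*\|$. Summing over the dyadic regions $\ell\asymp2^{-i}\ge h$,

$$\int_0^\infty\|\ell r\|\,dt\le Ch^3\sum_{2^i\le1/h}2^{i/10}\le Ch^{29/10}.$$

Duhamel's formula and Proposition 5.1 give $\|\tilde u-u_h\|_\infty\le Ch^{29/10-3/2}=Ch^{7/5}$. □

## 6 Comparison with direct interpolation

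Consider $f(x)=e^{-x}-1$. It is contracting, with $x_*=0$ and $\max|f'|=-f'(0)=1$, and none of its derivatives vanishes at $1$. The function

$$-\frac xf=\frac x2+\frac x2\coth\frac x2$$

has positive first and second derivatives. So Propositions 3.2, 4.1, 4.2 and 5.2 all apply, and give the following errors for small $h$.

| Degree | Koopman model, $E_h$ | Direct interpolation, all times |
|---|---|---|
| $k=1$ | $\asymp h^{4/3}$ | $O(h^2)$ |
| $k=2$ | $\asymp h^{7/5}$ | $O(h^3)$ |
| $k\ge3$ | $+\infty$ | $O(h^{k+1})$ |

For $k\ge3$, let $T_h$ be the first time at which the $L^2$ error reaches $1$. Since $\|\Phi^t\|\le1$, Propositions 4.1 and 4.2 give

$$T_h=\big(4\lceil k/2\rceil+o(1)\big)\log(1/h).$$

**Remark 6.1.** The barrier holds in every dimension. Consider the product system $\dot x_i=f(x_i)$ on a cube, with the tensor-product elements of [17]. Functions of $x_1$ alone form an invariant subspace, on which the Galerkin projection is $\mathcal K_h$.

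**Remark 6.2.** More data cannot remove the barrier. For fixed $h$, the gEDMD matrices built from $m$ uniform samples converge almost surely to $\mathcal K_h$, with either the exact or the empirical mass matrix. The lower limit of their uniform errors as $m\to\infty$ is therefore at least $E_h$. For $k\geq3$, the unstable eigenvalue of Proposition 4.1 persists for all large $m$.

## 7 Conclusion

For smooth contracting scalar equations on a uniform mesh, the worst-case uniform-in-time order of the finite element Koopman model is now known in every degree.

1. **Degrees one and two.** The orders are exactly $4/3$ and $7/5$. The estimate $O(h^k)$ of [17] thus extends to all times, and improves, for $k=1$. It does not extend for $k=2$.

2. **Higher degrees.** There is no uniform estimate. Predictions can grow exponentially, and their horizon can be logarithmic in $1/h$.

Two questions remain.

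**Interior equilibria.** The lower bounds assume that the equilibrium is an endpoint, which is enough for the barrier. For an interior equilibrium, the function $F$ would depend on its position within a cell. The mesh size below which Proposition 4.1 applies is also not explicit.

**Coupled systems.** The upper bounds are one-dimensional. We have not determined whether linear or quadratic elements converge uniformly in time for coupled contracting systems.

## A Energy estimates

We prove Lemma 5.1. Let $-\mu_j$ be the slope of $\bar f$ on $I_j$. We have $R=3s^2-2s$ for $k=1$, and $R=10s^3-12s^2+3s$ for $k=2$. These expressions give (9). Differentiating $\bar fu'+\bar\rho'$ shows that solutions of $\dot u=\mathcal K_hu$ satisfy

$$\begin{aligned}\dot a_j&=-\mu_ja_j+\frac{f_j}h(b_j-b_{j-1})+\frac{\tau_k}h(y_{j+1}-y_{j-1})+e_j,\\ \dot b_j&=-2\mu_jb_j+\frac{60}h(y_{j+1}-y_j)+\tilde e_j\qquad(k=2).\end{aligned}\tag{18}$$

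Here $\tau_1=6$, $\tau_2=-24$, and $b=0$ if $k=1$. The remainders come from the jumps of $\bar f'$ and from $\Pi((f-\bar f)u')$. They satisfy

$$\|\ell^\alpha e\|+\|\ell^\alpha\tilde e\|\le C\|\ell^\alpha u'\|,\qquad\alpha=0,1.$$

We write $s_j=y_j+y_{j+1}$ and $n_j=y_j^2+y_{j+1}^2$, so that $0\le s_j^2\le2n_j$.

**Linear elements.** Let $\mu=-f'$. Consider $Q=\|\phi\,\mathsf Ty\|^2$, where $\phi>0$ solves $f\phi'=\beta\phi$ for a function $\beta\ge0$ chosen below. By (9) and (18),

$$\tfrac12\dot Q-\sigma Q=-h\sum(\mu_j+\sigma)\phi_j^2(\mathsf Ty)_j^2+6\sum\phi_j^2f_j(\mathcal F_j-\mathcal F_{j-1})+O\big(Q^{1/2}\|\phi fe\|\big),$$

where $\mathcal F_j=4s_j^2-2n_j$.

In the first sum, use $(\mathsf Ty)_j^2\ge16y_j^2+16y_j(s_j+s_{j-1})$. Sum the second by parts, using $-(\phi^2f)'=\phi^2(\mu-2\beta)$. Its boundary terms are nonpositive, since $f_0\ge0\ge f_M$, $\mathcal F_0=2y_1^2$ and $\mathcal F_{M-1}=2y_{M-1}^2$. The two sums together are thus at most

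$$h\sum\phi_j^2\Big[-(\mu+\sigma)(8n_j+16s_j^2)+6(\mu-2\beta)(4s_j^2-2n_j)+C\epsilon_jn_j\Big],$$

where $\mu,\beta$ are evaluated at $x_j$, and $\epsilon_j=h\sup_{I_j}(1+|\phi'/\phi|+|\beta'|)$.

The bracket is affine in $s_j^2\in[0,2n_j]$. Put $\beta_\sigma=5\mu/6+\sigma/3$. Without the error term, the values of the bracket at the two ends of this range are

$$-24(\beta_\sigma-\beta)\,n_j\qquad\text{and}\qquad-(4\mu+40\sigma+72\beta)\,n_j\le-2\mu_0n_j.$$

With $\beta=0$, $\phi=1$ and $\sigma=-\mu_0/20$, the bracket is nonpositive for small $h$. This proves (11).

For (12), take

$$\beta=\beta_\sigma\frac{|x-x_*|}{|x-x_*|+Hh},$$

with $H$ a large constant. Then $\epsilon_j\le Ch/(|x_j-x_*|+Hh)$, with $C$ independent of $H$, whereas

$$\beta_\sigma-\beta\ge\frac{cHh}{|x_j-x_*|+Hh}.$$

The bracket is therefore nonpositive for $H$ large. Since $\beta_\sigma(x_*)=5/6+\sigma/3$, we can normalize $\phi$ so that $\phi\asymp\ell^{-5/6-\sigma/3}$. Then $\phi f$ is bounded, and (12) follows.

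**Quadratic elements.** Let $\nu_j=(f_j^2+f_{j+1}^2)/2\asymp\ell^2$, and

$$\mathcal E=\langle\mathsf Ty,y\rangle+\tfrac1{60}\langle\nu b,b\rangle\asymp X^2 .$$

Use (9) and (18), and sum by parts with $f_j-f_{j+1}=h\mu_j$. This gives

$$\tfrac12\dot{\mathcal E}=-h\sum\mu_j\Big(9s_j^2-\frac{f_j+f_{j+1}}2\,b_js_j+\frac{\nu_j}{30}b_j^2\Big)+O\big(h\|y\|^2+X\|\ell u'\|\big).$$

We have $(f_j+f_{j+1})^2/4\le\nu_j$ and $1<4\cdot9/30$. The first term is therefore at most $-c(\|s\|^2+\|\ell b\|^2)$.

To control the differences $(\nabla y)_j=y_{j+1}-y_j$, set $\mathcal E_1=-h\langle b,\nabla y\rangle=O(X^2)$. Since $\mathsf T\dot y=f\dot a$, formula (18) gives $h\|\dot y/\ell\|\le C(X+\|\ell u'\|)$. Hence

$$\dot{\mathcal E}_1\le-60\|\nabla y\|^2+CX\|\ell b\|+CX\|\ell u'\|.$$

Finally $\|s\|^2+\|\nabla y\|^2=4\|y\|^2$. So $Q=\mathcal E+\epsilon\mathcal E_1$ satisfies (11), for $\epsilon$ small and then $h$ small. □
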